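# Arrowhead completeness for stationary time series with hidden processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen and Heskes showed that two rules on minimal conditional independencies find all invariant arrowheads of a finite causal DAG. We prove the same for stationary time series with hidden processes, when the rules are combined with time order and applied to all finite windows. These arrowheads determine every identifiable absence of a causal relation. We assume faithfulness, acyclicity, finitely many processes, bounded lags and no selection bias. Contemporaneous effects and autocorrelated confounders are allowed. We also characterize the causal orders compatible with the independencies, and show that it is decidable which causal relations of a given system are identifiable.

## 1 Introduction

For finitely many variables, the FCI algorithm [2] finds every edge mark that conditional independencies determine, even with hidden confounders [3, 4]. Its versions for time series [5, 6, 7] lack this guarantee. Gerhardus [8] showed that the repeating structure of a time series can fix marks that they miss. Which inference rules are complete in this setting?

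Claassen and Heskes [1] offer a starting point. They replaced the graphical arrowhead rules by two rules that mention only independence statements. Such rules still make sense when the graph is infinite and every node has infinitely many neighbours, as happens with an autocorrelated hidden cause.

We prove three results, under the assumptions of Section 2.2 and for the independencies in all finite windows together.

- The two rules and time order find all invariant arrowheads, and through them all identifiable non-causal relations (Theorem 1).
- The possible causal orders are exactly those of the stationary, time-ordered, ultimately periodic maximal ancestral graphs with the right independencies (Theorem 2).
- For a given system, identifiability of a causal relation is decidable, although competing systems may have any number of hidden processes and any maximum lag (Theorem 3).

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 shows when an edge can be added without changing any independence. Section 5 proves completeness. Section 6 treats decidability, tails and the length of the windows.

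## 2 Preliminaries

### 2.1 Terminology

A *mixed graph* has directed and bidirected edges, possibly both between the same nodes, and no directed cycle. It may be infinite. We write $u\Rightarrow v$ if there is a directed path of positive length from $u$ to $v$. If $u\Rightarrow v$ or $u=v$, then $u$ is an *ancestor* of $v$ and $v$ is a *descendant* of $u$. Sets of ancestors are denoted $An(\cdot)$.

A *walk* may repeat nodes. An interior occurrence of a node is a *collider* if both its edges have an arrowhead there, and a *noncollider* otherwise. A walk is *open* given $\mathbf Z$ if all its colliders and none of its noncolliders are in $\mathbf Z$. For distinct $x,y$ outside a finite set $\mathbf Z$, we write $x\perp y\mid\mathbf Z$ if no open walk joins them. This is the usual d- or m-separation. Following the arrows from a node on an open walk leads to an endpoint or a collider, so the walk lies in $An(\{x,y\}\cup\mathbf Z)$.

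**Definition 1.** An independence is *minimal*, written $[x\perp y\mid\mathbf Z]$, if it fails for every proper subset of $\mathbf Z$. A node $w$ *destroys* $x\perp y\mid\mathbf Z$ if $w\notin\{x,y\}\cup\mathbf Z$ and $x\not\perp y\mid\mathbf Z\cup\{w\}$.

A mixed graph is *ancestral* if no bidirected edge joins a node to one of its ancestors. A finite ancestral graph is *maximal* (a MAG) if every nonadjacent pair can be separated. A *collider path* has only colliders in its interior. It is *inducing* if each of them is an ancestor of an endpoint. It is *minimal* if its endpoints are nonadjacent and no collider path joins them on a proper subset of its nodes.

The *latent projection* onto a set of nodes has $u\to v$ for each directed path with interior outside the set. It has $u\leftrightarrow v$ for each collider-free path with interior outside the set and arrowheads at both ends.

We use the following facts about finite graphs.

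- **(F1)** If $x\perp y\mid\mathbf Z$, a further node destroys this independence iff it is dependent on both $x$ and $y$ given $\mathbf Z$ [9].
- **(F2)** In a DAG, a walk from $x$ to $y$ inside $An(x,y)$ with no noncollider in $\mathbf Z$ implies $x\not\perp y\mid\mathbf Z$. This follows from the moralization criterion [10].
- **(F3)** In a DAG, a separating set that is not minimal has a single node that can be removed [11].
- **(F4)** Latent projection preserves independencies and ancestral relations among the retained nodes [12].
- **(F5)** Join the inseparable pairs of a mixed graph, by $u\to v$ if $u\Rightarrow v$ and by $u\leftrightarrow v$ if neither is an ancestor of the other. The result is a MAG with the same independencies. An ancestral graph is maximal iff no inducing path joins nonadjacent nodes [13].
- **(F6)** MAGs with the same adjacencies and the same minimal collider paths have the same independencies [14].

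Facts (F1)–(F4) also hold for infinite graphs. Every dependence, ancestral relation and projected edge has a finite witness, so each instance reduces to a finite subgraph.

### 2.2 Assumptions

**Definition 2.** A *ts-DAG* $\mathcal G$ has finitely many *processes*, each either observed or hidden. A process $X$ has a node $X_t$ for every $t\in\mathbb Z$. There are finitely many edge types $(X,Y,k)$ with *lag* $k\ge0$, each giving the edges $X_t\to Y_{t+k}$ for all $t$. There is no directed cycle.

Let $\mathbf V$ be the set of observed nodes. A *window* consists of the observed nodes in a finite time interval. The *model* of a graph containing $\mathbf V$ is the set of its statements $x\perp y\mid\mathbf Z$ within $\mathbf V$, with $\mathbf Z$ finite. A graph is *time-ordered* if no directed edge points back in time, and *stationary* if it is invariant under time shifts.

We assume that:

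- the causal structure is a ts-DAG $\mathcal G$;
- the causal Markov and faithfulness conditions hold, so the observed independencies form the model $I$ of $\mathcal G$;
- these independencies are known in every window;
- there is no selection bias.

Hidden processes may be autocorrelated and may have observed parents. No bound on their number, or on the lags, is known to the observer.

**Definition 3.** A ts-DAG is *equivalent* to $\mathcal G$ if it has the same observed processes and model $I$. A causal statement is *identifiable* if it holds in every equivalent ts-DAG. Two observed nodes are *adjacent* if no finite set separates them in $I$, and $\Gamma$ is the graph of adjacent pairs. An *invariant arrowhead* at $u$ is an identifiable statement $u\not\Rightarrow v$ with $u,v$ adjacent.

## 3 Learning causal models from time series

The algorithms tsFCI [5], SVAR-FCI [6] and LPCMCI [7] work on one window. They apply FCI-type rules, use time order, and copy their conclusions along the time axis. Gerhardus [8] characterized the MAGs that a ts-DAG can induce on a fixed window. He showed that they form a smaller class than these algorithms assume, so that more marks can be invariant. That characterization does not supply a complete set of orientation rules. The graph on a window can be computed from the ts-DAG [15].

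Completeness is known for some kinds of temporal knowledge on finitely many variables. Andrews, Spirtes and Cooper [16] treat tiers with no confounding between them, and Bang and Didelez [17] treat tiers without hidden variables. With general background knowledge and hidden variables, complete orientation is NP-hard [18].

These results do not cover our setting. To show that an arrowhead is not invariant, we need a competing system without it. That system must agree with $I$ on all windows at once, and must be stationary. It must also have finitely many processes and bounded lags, although $\Gamma$ can have edges of every length. For example, a hidden process with $H_t\to H_{t+1}$ and $H_t\to X_t$ makes all nodes of $X$ adjacent.

As in [3, 4], we first place as many tails as possible and then orient a chordal remainder. We derive these steps directly from independence statements, without using the completeness of FCI. We then compress the resulting infinite graph into a ts-DAG.

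## 4 Causal edges from independence patterns

We start with what an independence forbids.

**Lemma 1.** In any mixed graph with model $I$:

(a) if $[x\perp y\mid\mathbf Z]$ and $z\in\mathbf Z$, then $z\Rightarrow x$ or $z\Rightarrow y$;

(b) a node that destroys $x\perp y\mid\mathbf Z$ is not in $An(\{x,y\}\cup\mathbf Z)$;

(c) every observed descendant of such a node also destroys this independence.

*Proof.* Parts (a) and (b) are Lemmas 1 and 2 of [1] without selection. Apply them to a finite subgraph containing the relevant walks, with bidirected edges replaced by hidden parents. For (c), part (b) shows that a directed path from the destroying node avoids $\{x,y\}\cup\mathbf Z$. Append it to the open walks from $x$ and from $y$, and use (F1). □

For observed nodes, write $u\precsim v$ if $u$ is not later than $v$ and every independence destroyed by $u$ is destroyed by $v$. This is a shift-invariant preorder that depends only on $I$. Write $u\sim v$ if it holds in both directions, and $u\prec v$ if only $u\precsim v$ holds. Each *class* of $\sim$ lies within one time step and is therefore finite. By Lemma 1(c), $u\Rightarrow v$ implies $u\precsim v$ in every time-ordered graph with model $I$.

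**Lemma 2.** Let $\mathcal H$ have model $I$, let $u,v$ be adjacent, and let $\mathbf Z\subset\mathbf V$ be finite. Then $\mathcal H$ has a walk from $u$ to $v$ that lies in $An(u,v)$, has neither endpoint in its interior, and is open given $\mathbf Z$. It has an arrowhead at each endpoint that is not an ancestor of the other.

*Proof.* Let $\mathbf Z_0=(\mathbf Z\cap An(u,v))\setminus\{u,v\}$. Take a shortest walk that is open given $\mathbf Z_0$. It does not revisit its endpoints. It lies in $An(u,v)$, so it is also open given $\mathbf Z$.

If it has a tail at $v$, following the arrows leads to $u$ or to a node of $\mathbf Z_0$. By acyclicity, $v\Rightarrow u$ in both cases. The same argument applies at $u$. □

The next lemma is a converse to Lemma 1(c). It plays the role that single changes of marks play for finite MAGs [19].

**Lemma 3.** Let $\mathcal H$ be a mixed graph on $\mathbf V$ with model $I$. Obtain an acyclic graph $\mathcal H'$ by adding any number of edges between adjacent nodes, each of one of these forms:

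- $u\to v$, where $u\precsim v$;
- $u\leftrightarrow v$, where neither node is an ancestor of the other in $\mathcal H'$.

Then $\mathcal H'$ has model $I$.

*Proof.* Adding edges preserves dependencies. A walk uses finitely many new edges, so by induction it suffices to add one. A new bidirected edge can be replaced, in any open walk, by the walk of Lemma 2.

Suppose the new edge is $u\to v$, that $x\perp y\mid\mathbf Z$ in $\mathcal H$, and that an open walk $\pi$ joins $x$ and $y$ in $\mathcal H'$. Then $\pi$ uses the new edge, so $u\notin\mathbf Z$.

Consider the part of $\pi$ up to the first occurrence of $u$, and the part from the last occurrence. In each, replace the new edge, if present, by the walk of Lemma 2. That walk has an arrowhead at $v$, because $\mathcal H'$ is acyclic. Both parts become open walks in $\mathcal H$. Hence $u\notin\{x,y\}$, and $u$ is dependent on both $x$ and $y$ given $\mathbf Z$. By (F1), $u$ destroys the independence, and therefore so does $v$.

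Now follow the arrows of $\pi$ from the head $v$ of the new edge. This leads to a node of $\{x,y\}\cup\mathbf Z$, and by acyclicity it does not use the new edge again. This contradicts Lemma 1(b) in $\mathcal H$. □

A *MAG for $I$* is a time-ordered ancestral graph on $\mathbf V$ with adjacencies $\Gamma$ and model $I$. For a graph $\mathcal H$ with model $I$, let $M(\mathcal H)$ be $\Gamma$ oriented by the ancestral relations of $\mathcal H$, as in (F5).

**Lemma 4.** If $\mathcal H$ is time-ordered and has model $I$, then $M(\mathcal H)$ is a MAG for $I$ with the same ancestral relations on $\mathbf V$.

*Proof.* By (F4) we may assume that $\mathcal H$ has node set $\mathbf V$. Its directed edges belong to $M(\mathcal H)$, so the ancestral relations agree. By Lemma 3, adding all edges of $M(\mathcal H)$ to $\mathcal H$ preserves $I$. Thus every independence in $I$ holds in $M(\mathcal H)$.

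Conversely, any dependence in $\mathcal H$ holds in the subgraph induced on some window. By time order, this subgraph has the same ancestral relations among its nodes as $\mathcal H$. Pairs that are inseparable in it are inseparable in $\mathcal H$. So its MAG from (F5) is a subgraph of $M(\mathcal H)$, and the dependence holds in $M(\mathcal H)$. □

**Lemma 5.** Let $\mathcal M$ be a MAG for $I$, and let $\mathcal M'$ be a time-ordered ancestral graph with adjacencies $\Gamma$. Suppose that $\mathcal M'$ has the same minimal collider paths as $\mathcal M$, and no inducing path between nonadjacent nodes. Then $\mathcal M'$ is a MAG for $I$.

*Proof.* On each window the two induced subgraphs are finite MAGs, and they have the same independencies by (F6). Every open walk lies in some window. □

## 5 Arrowheads from minimal independencies and time order

We use the following rules. Rules (1) and (2) are those of [1].

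- **(0)** If $u$ is later than $v$, then $u\not\Rightarrow v$.
- **(1)** If $u$ destroys $[x\perp y\mid\mathbf Z]$ and $v\in\{x,y\}\cup\mathbf Z$, then $u\not\Rightarrow v$.
- **(2)** If $[x\perp u\mid\mathbf Z]$, $v\in\mathbf Z$, and the rules give $v\not\Rightarrow x$, then $u\not\Rightarrow v$.

**Theorem 1.** Let $\mathcal G$ be a ts-DAG, apply the rules to its whole model $I$, and let $u\ne v$ be observed nodes.

(a) If $u,v$ are adjacent, then $u\not\Rightarrow v$ is identifiable iff the rules give it.

(b) In general, $u\not\Rightarrow v$ is identifiable iff every path $u=v_0,\dots,v_m=v$ in $\Gamma$ has a step for which the rules give $v_i\not\Rightarrow v_{i+1}$.

*Proof outline.* Lemmas 6–8 construct a stationary MAG for $I$ in which $u$ causes every node that the rules allow. Lemmas 9 and 10 lead to Theorem 2, which turns this MAG into a ts-DAG. The full proof closes the section.

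**Lemma 6.**

(a) If $u,v$ are adjacent and $u\not\precsim v$, then rule (0) or (1) gives $u\not\Rightarrow v$.

(b) Let $t,w$ be nonadjacent neighbours of $b$, with $b\precsim w$. If the rules give $b\not\Rightarrow t$, they give $w\not\Rightarrow b$.

*Proof.* (a) Suppose rule (0) does not apply. Choose $x\perp y\mid\mathbf Z$, destroyed by $u$ but not by $v$, with $|\mathbf Z|$ smallest.

If $v\notin\{x,y\}\cup\mathbf Z$, then by (F1) we may assume $v\perp y\mid\mathbf Z$. The node $u$ is dependent on $y$ and on its neighbour $v$, so it destroys this independence too. Replacing $x$ by $v$, we may assume $v\in\{x,y\}\cup\mathbf Z$.

Suppose $\mathbf Z$ is not minimal. By (F3), $x\perp y\mid\mathbf Z'$ for some $\mathbf Z'=\mathbf Z\setminus\{z\}$. By (F1) we may assume $z\perp y\mid\mathbf Z'$. Again by (F1), $v$ destroys neither of these two independencies. By the choice of $\mathbf Z$, neither does $u$. So both hold given $\mathbf Z'\cup\{u\}$, and (F1) yields $x\perp y\mid\mathbf Z\cup\{u\}$. This is a contradiction, so rule (1) applies.

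(b) Take a minimal set separating $t$ and $w$. If $b$ were outside it, $b$ would destroy the independence by (F1), while $w$ does not. This contradicts $b\precsim w$. So $b$ is in the set and rule (2) applies. □

An *ordering* $<$ is a shift-invariant choice of a linear order on each class. It defines an orientation $M_<$ of $\Gamma$:

- $u\to v$ if $u\prec v$, or if $u\sim v$ and $u<v$;
- $u\leftrightarrow v$ if $u,v$ are incomparable under $\precsim$.

This graph is ancestral, time-ordered and stationary. Call the ordering *perfect* if $M_<$ satisfies:

**(P)** If $a\to b$ with $a\sim b$, and $t\ne a$ has an edge with an arrowhead at $b$, then $t$ is adjacent to $a$.

**Lemma 7.** A perfect ordering exists. For every perfect ordering, $M_<$ is a MAG for $I$.

*Proof.* Order the classes by a topological order of the lag-zero edges of $\mathcal G$. Add all directed edges of $M_<$ to the latent projection of $\mathcal G$. Every directed edge of the result goes up in $\prec$, or up in $<$ within a class. So the result is acyclic, and by Lemmas 3 and 4, $M_<$ is a MAG for $I$.

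If (P) failed, $b$ would be a collider between the nonadjacent nodes $a$ and $t$. It would destroy an independence between them, contradicting $b\precsim a$. So this ordering is perfect.

Under any perfect ordering, a minimal collider path $s,t_1,t_2,\dots$ has no edge within a class. Indeed, its interior edges are bidirected, so only an end edge is in question. Suppose $s\to t_1$ with $s\sim t_1$. By (P), $t_2$ is adjacent to $s$, so it is not the other endpoint. Hence $t_1\leftrightarrow t_2$, and so $s\leftrightarrow t_2$. Then $t_1$ can be omitted, contrary to minimality.

Let $<'$ be another perfect ordering. Edges between classes do not depend on the ordering. So each minimal collider path of one of $M_<$ and $M_{<'}$ is a collider path of the other. It is minimal there too, since a smaller minimal one would transfer back.

Finally, suppose that $M_{<'}$ has an inducing path between nonadjacent nodes $s,t$. Some subset of its nodes forms a minimal collider path, which is a collider path in $M_<$. Each interior node $w$ has $w\precsim s$ or $w\precsim t$, so it destroys no independence between $s$ and $t$. Add these nodes one at a time to a separating set. The resulting set separates $s,t$ in $I$ but opens the path in $M_<$, a contradiction. Lemma 5 now applies. □

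A node is *simplicial* if its neighbours are pairwise adjacent. We use a theorem of Farber and Jamison [20]: in a finite chordal graph, every nonsimplicial node lies on a chordless path between two simplicial nodes.

**Lemma 8.** For every observed node $u$ there is a perfect ordering with the following property. If $w$ is a descendant of $u$ in $M_<$, and its neighbour $b$ is not, then the rules give $w\not\Rightarrow b$.

*Proof.* Let $K$ be the class of $u$. An edge between $t\notin K$ and a node of $K$ has an arrowhead in $K$ iff $u\not\precsim t$. Among these nodes $t$, choose one for each neighbourhood in $K$ that occurs. This gives a finite set $B$. Let $\hat\Gamma$ be the subgraph of $\Gamma$ on $B\cup K$, with $B$ made complete.

List $B$ before $K$. An order of $K$ then satisfies (P) iff the earlier neighbours of each node are pairwise adjacent in $\hat\Gamma$. Such an order exists by Lemma 7, so $\hat\Gamma$ is chordal. Choose one in which $u$ is as early as possible, and copy it to the shifts of $K$. On the other classes keep the ordering of Lemma 7.

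Let $C$ be the initial segment of $K$ ending in $u$. No node of $C\setminus\{u\}$ is simplicial in $\hat\Gamma[B\cup C]$. Otherwise we could move it to just after $u$ and preserve (P).

Now take $w,b$ as in the statement. If $w\not\precsim b$, use Lemma 6(a). Otherwise $b\sim w$ and $b\to w$, because the edge is not $w\to b$. Let
$$u=w_0\to w_1\to\dots\to w_r=w$$
be a directed path. Suppose $b\sim w_j$ and $b\to w_j$, with $j\ge1$. By (P), $b$ is adjacent to $w_{j-1}$. Also $w_{j-1}\precsim b$, and $b$ is not a descendant of $u$. Hence $b\sim w_{j-1}$ and $b\to w_{j-1}$. By induction all $w_j$ lie in $K$ and $b\to u$. In particular, $b\in C\setminus\{u\}$.

By [20], $b$ is interior to a chordless path between two simplicial nodes of $\hat\Gamma[B\cup C]$. These are nonadjacent, so one is $u$ and the other is in $B$. As $B$ is complete, its nodes on the path are consecutive. Starting from the last of them gives a chordless path $t_0,t_1,\dots,t_n=u$ in $\Gamma$, with $t_0\in B$ and the other nodes in $C$. Since $b$ is adjacent to $u$, we have $b=t_{n-1}$ and $n\ge2$.

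Lemma 6(a) gives $t_1\not\Rightarrow t_0$. Repeated use of Lemma 6(b) gives $b\not\Rightarrow t$, where $t=t_{n-2}$.

The node $t$ is in $B$ or precedes $u$. So an edge between $t$ and $w_j$ would have an arrowhead at $w_j$, and for $j\ge1$ property (P) would make $t$ adjacent to $w_{j-1}$. Since $t$ is not adjacent to $w_0$, it is not adjacent to $w$. Lemma 6(b) gives $w\not\Rightarrow b$. □

It remains to realize $M_<$ with finitely many processes and bounded lags. A set of nonnegative integers is *ultimately periodic* if it is periodic beyond some threshold. A stationary graph on $\mathbf V$ is ultimately periodic if, for each ordered pair of processes, the sets of lags of its directed edges and of its bidirected edges both are.

Call a node $w$ of $\mathcal G$ *linked* to an observed node $y$ if there is a walk from $y$ to $w$ inside $An(y)$ on which every observed interior node is a collider. If $w$ is observed, we also require an arrowhead at $w$.

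**Lemma 9.** For each of the following relations, the set of $k\ge0$ for which it holds is ultimately periodic:

- $X_0$ is adjacent to $Y_k$;
- $X_0\precsim Y_k$;
- $X_0\Rightarrow Y_k$;
- $X_0$ is linked to $Y_k$.

These sets, with their thresholds and periods, can be computed from $\mathcal G$. Equivalence of two ts-DAGs is decidable.

*Proof.* We use the weak monadic second-order logic of $(\mathbb Z,0,+1)$, whose variables range over integers and finite sets of integers. By the theorem of Büchi and Elgot [21], its sentences are decidable, and its definable subsets of $\mathbb N$ are effectively ultimately periodic. The theorem is stated for $\mathbb N$, and applies to $\mathbb Z$ by coding it as two copies of $\mathbb N$.

A finite set of nodes is a tuple of finite sets of integers. So is a finite set of *steps*, where a step is an edge with a direction of traversal. Whether one step may follow another in a directed or open walk depends only on their marks and on membership of their common node in $\mathbf Z$. This is definable because there are finitely many edge types.

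Reachability under a definable relation is definable. Namely, $b$ is reachable from $a$ iff there is a finite set $S\ni a$ such that every subset of $S$ that contains $a$, and is closed under the relation within $S$, contains $b$.

Hence ancestry, linkage and $x\perp y\mid\mathbf Z$ are definable. Adjacency, $\precsim$ and equivalence are obtained from them by quantifying over nodes and finite sets. □

An observed process $Y$ has *long memory* if $Y_0$ has infinitely many earlier neighbours in $\Gamma$.

**Lemma 10.** If $Y$ has long memory, there is $q\ge1$ such that $Y_0$ is adjacent to $Y_{jq}$ for all $j\ge1$.

*Proof.* Let $d$ be the maximum lag of $\mathcal G$, and let $x$ be a neighbour of $Y_0$ at time $-k<-d$. Apply Lemma 2 in $\mathcal G$, with $\mathbf Z$ the observed nodes at times in $(-k,0]$. Follow the resulting walk from $Y_0$, and let $w$ be the last node before it first reaches a time at most $-k$.

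The time of $w$ is at most $-k+d<0$, so $w$ is interior. All nodes up to $w$ are later than $x$, so they are ancestors of $Y_0$. The observed interior ones lie in $\mathbf Z$ and are therefore colliders. Thus $w$ is linked to $Y_0$.

Since $k$ can be arbitrarily large, some process $W$ has $W_0$ linked to infinitely many nodes of $Y$. By Lemma 9 there are $m\ge0$ and $q\ge1$ such that $W_0$ is linked to $Y_{m+jq}$ for all $j\ge0$. Join the walks from $Y_m$ and $Y_{m+jq}$ at $W_0$. The result lies among the ancestors of its endpoints and has no observed noncollider. By (F2), these endpoints are adjacent. □

**Theorem 2.** Let $I$ be the model of a ts-DAG $\mathcal G$. A relation on $\mathbf V$ is the causal relation $\Rightarrow$ of an equivalent ts-DAG iff it is that of a stationary, ultimately periodic MAG for $I$.

*Proof.* If $\mathcal G'$ is equivalent to $\mathcal G$, then $M(\mathcal G')$ is such a MAG by Lemmas 4 and 9.

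Conversely, let $\mathcal M$ be such a MAG. Choose $p\ge1$ so that, for $k\ge p$, the presence and kind of an edge from $X_0$ to $Y_k$ depend only on $X$, $Y$ and $k \bmod p$. Any such edge gives $Y$ long memory. Construct $\mathcal G'$ as follows.

1. For each $Y$ with long memory, add a hidden process $L^Y$ with $L^Y_t\to L^Y_{t+p}$ and $L^Y_t\to Y_t$.
2. For each edge type $X_t\to Y_{t+k}$ of $\mathcal M$, keep it if $k<p$. If $p\le k<2p$, use $X_t\to L^Y_{t+k}$ instead.
3. For each edge type $X_t\leftrightarrow Y_{t+k}$ with $0\le k<2p$, add a new hidden process $N$ with $N_t\to X_t$. Add $N_t\to Y_{t+k}$ if $k<p$, and $N_t\to L^Y_{t+k}$ otherwise.

No other edges are included, so $\mathcal G'$ is a ts-DAG. Its latent projection consists of $\mathcal M$ and the edges
$$Y_t\leftrightarrow Y_{t+jp},\qquad j\ge1,$$
for each $Y$ with long memory. The ancestral relations are thus those of $\mathcal M$. We must show that these bidirected edges change no independence.

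By Lemma 10, $Y_0$ is adjacent to $Y_{pq}$. By the choice of $p$, all pairs $Y_t,Y_{t+jp}$ are then adjacent, and their edges in $\mathcal M$ are all bidirected or all directed. In the first case nothing has been added. In the second case, $\mathcal M$ contains
$$Y_t\leftarrow Y_{t-ip}\to Y_{t+jp}\qquad\text{for every }i\ge1.$$
For any finite $\mathbf Z$, some middle node lies outside $\mathbf Z$. That path can replace the bidirected edge in any walk that is open given $\mathbf Z$. Hence $\mathcal G'$ has model $I$. □

*Proof of Theorem 1.* Rule (0) is sound by time order, and rule (1) by Lemma 1(b). In rule (2), Lemma 1(a) gives $v\Rightarrow u$, so $u\not\Rightarrow v$ by acyclicity.

If $u\Rightarrow v$ in an equivalent ts-DAG, the observed nodes on a directed path form a path in $\Gamma$ on which each node causes the next. By soundness the rules exclude none of its steps. This proves the "if" parts of (a) and (b).

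Conversely, suppose the rules exclude no step of some path from $u$ to $v$ in $\Gamma$. Take the ordering of Lemma 8. By induction along the path, $u\Rightarrow v$ in $M_<$. This graph is a stationary MAG for $I$ by Lemma 7, and it is ultimately periodic by Lemma 9. Theorem 2 gives an equivalent ts-DAG with $u\Rightarrow v$. This proves (b), and a path of one edge gives (a). □

For fixed $u,v$, rule (0) leaves only the finitely many nodes between their times to consider. Each separation or derivation concerning these nodes fits in a window. So the criterion in (b), applied with the separations and derivations found in one window containing $u$ and $v$, is always sound. It is complete for this pair once the window extends far enough in both directions.

## 6 Extensions

Theorem 2 also gives access to the presence of causal relations, for which infinitely many competing systems have to be excluded.

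**Theorem 3.** There is an algorithm that takes a ts-DAG $\mathcal G$ and a statement $\Phi$, and decides whether $\Phi$ is identifiable. Here $\Phi$ is any Boolean combination of statements "$X_0\Rightarrow Y_k$" for given $k\ge0$ and "$X_0\Rightarrow Y_k$ for some $k$", about observed processes.

*Proof.* Let $k^*\ge0$ bound the lags named in $\Phi$. A *candidate* is a stationary, time-ordered orientation of $\Gamma$ specified by two choices:

- an orientation of the edge types with lag at most $k^*$;
- a relation $\Sigma$ on the observed processes.

An edge from $X_0$ to $Y_k$ with $k>k^*$ is directed if $X_0\precsim Y_k$ and $(X,Y)\in\Sigma$, and is bidirected otherwise.

There are finitely many candidates. By Lemma 9 they are computable and ultimately periodic. Apply the construction of Theorem 2 to each acyclic candidate, and retain the resulting ts-DAGs that are equivalent to $\mathcal G$. Accept iff $\Phi$ holds in all of them. Both checks are effective by Lemma 9.

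An identifiable $\Phi$ is clearly accepted. Suppose instead that $\Phi$ fails in an equivalent ts-DAG $\mathcal G'$. Let $\Sigma$ contain the pairs $(X,Y)$ such that $X_0\Rightarrow Y_k$ in $\mathcal G'$ for some $k$. By stationarity, $\Sigma$ is transitive.

Add to $M(\mathcal G')$ all edges $X_t\to Y_{t+k}$ between adjacent nodes with $k>k^*$, $X_t\precsim Y_{t+k}$ and $(X,Y)\in\Sigma$. They point forward in time, so they create no cycle and no new causal relation at a lag up to $k^*$. By transitivity they leave $\Sigma$ unchanged. Thus $\Phi$ still fails.

By Lemmas 3 and 4, the new ancestral relations orient $\Gamma$ into a MAG for $I$. Every causal relation in it respects $\precsim$ and $\Sigma$, so this MAG is a candidate. By Theorem 2 its ts-DAG is retained, and the algorithm rejects. □

The rules of Theorem 1 are sound without stationarity. So once all windows are known, assuming stationarity identifies no further arrowheads. For tails this is false.

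**Lemma 11.** There is a ts-DAG with an identifiable relation $u\Rightarrow v$ between adjacent nodes that fails in a nonstationary MAG for its model.

*Proof.* Take three observed processes and no hidden ones, with edges
$$X_t\to W_{t+k},\quad W_t\to Y_{t+k}\quad(k=1,2,3),\qquad X_t\to Y_{t+k}\quad(k=2,\dots,6).$$
Any two of $W_1,W_2,W_3$ are separable, and every separating set contains $X_0$. By Lemma 1(a), every equivalent ts-DAG has $X_0\Rightarrow W_i$ for at least two $i\in\{1,2,3\}$. Likewise it has $W_0\Rightarrow Y_{4-i}$ for at least two such $i$. Some $i$ satisfies both, and stationarity gives $X_0\Rightarrow W_i\Rightarrow Y_4$.

Now make every edge into the single node $Y_4$ bidirected. The graph remains ancestral, since $Y_4$ now has neither parents nor children. Its former parents form a set closed under taking ancestors. So a collider path using a changed edge contains only $Y_4$ and its neighbours.

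If the endpoints of such a path are nonadjacent, then $Y_4$ is interior and the path is not inducing. If it is minimal, it has the form $a\leftrightarrow Y_4\leftrightarrow b$, matching $a\to Y_4\leftarrow b$ in the original graph. All other collider paths are unchanged. By Lemma 5 the new graph is a MAG for $I$, and $X_0\not\Rightarrow Y_4$ in it. □

The marks shared by all MAGs for $I$, stationary or not, form a shift-invariant set. A procedure that only applies rules sound for all these graphs, and copies marks along time, therefore misses this tail at every window length.

Finally, long windows can be necessary for any method based on independencies.

**Lemma 12.** Let $n\ge3$, and let $P=e^{(1+o(1))n}$ be the product of the primes up to $n$. There is a ts-DAG with three observed processes, at most $n$ hidden processes and lags at most $n$ that has an invariant arrowhead which windows of $P$ time steps do not determine.

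*Proof.* The observed processes are $X,A,B$, with $A_t\to B_t$. For each prime $p\le n$, add a hidden process with
$$H^p_t\to H^p_{t+p},\qquad H^p_t\to A_t,\qquad H^p_t\to B_t,\qquad X_t\to H^p_{t+r}\quad(0<r<p).$$
Add one more with $H_t\to H_{t+1}$, $X_t\to H_{t+1}$ and $H_t\to B_t$.

For $s<t$ we have $X_s\Rightarrow B_t$, while $X_s\Rightarrow A_t$ iff $P$ does not divide $t-s$. Hence $X_{-P}\perp A_0\mid\varnothing$, and $B_0$ destroys this independence. Rule (1) gives $B_0\not\Rightarrow A_0$.

Now add the edges $H_t\to A_t$. This does not change the latent projection onto a window of $P$ steps. In both graphs, it has $X_s\to A_t$ and $X_s\to B_t$ for $s<t$, and $A_t\to B_t$. It also has a bidirected edge between any two nodes of the processes $A$ and $B$, through a node of $X$ before the window.

In the enlarged graph, $A_t$ and $B_t$ have the same parents apart from $A_t$ itself. Reversing such an edge preserves d-separation [22]. Since each walk meets finitely many of these edges, we may reverse them all. The resulting ts-DAG has $B_0\Rightarrow A_0$ and agrees with the original on every window of $P$ steps. □

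## 7 Conclusion

In a faithful, acyclic, stationary time series with finitely many processes, bounded lags and no selection bias, two rules on minimal independencies and time order yield every identifiable absence of causation, as the window grows. The restriction to finitely many hidden processes and bounded lags constrains the possible causal orders only through ultimate periodicity. Together with Lemma 3, this makes identifiability of causal relations decidable.

Several questions remain open. We have not given complete rules for the marks determined by one fixed window. For tails we have a decision procedure without a useful complexity bound, and Lemma 11 shows that complete rules must use stationarity beyond the copying of marks. Selection bias, which [1] allows for finitely many variables, is not covered here.
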